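# Tight Bounds for the Lethal Dose of Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lethal Dose Conjecture of Wang, Levine and Feizi (2022a) says that if a prediction needs $n$ clean examples, then no learner with $N$ examples can protect it against more than $O(N/n)$ poisoned ones. It would imply that voting over small subsamples is an optimal defense. We refute both statements. For noiseless Gaussian halfspaces the tolerable dose is $\Theta(N/\sqrt n)$, and for parities it is $\Theta(N)$.

We then prove the law that replaces the conjecture. If $e^{-\ell}$ is the best error probability with $\Theta(N)$ clean examples, the dose lies between the orders of $\min\{\ell,N\}$ and $\sqrt{N\ell}$. Every intermediate order occurs, even among tasks with identical learning curves. For learners that must abstain rather than err, the two bounds meet.

Finally, we determine how much robustness can be extracted from a base learner that errs with probability $\delta$ on $m$ examples. The optimal poisoned fraction is exactly $(1-(2\delta)^{1/m})/2$. With $q$ calls to the base learner it is $\Theta(\min\{\log q,\log(1/\delta),m\}/m)$.

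**Contents.** 1 Introduction · 2 Defining the Lethal Dose · 3 Tight Bounds for Prediction under Poisoning Attacks · 4 Extensions · 5 Conclusion and Open Questions

## 1 Introduction

In a targeted poisoning attack, an adversary who knows a test point $x_0$ changes some training examples so that the learner mislabels $x_0$. The standard provable defenses train many base learners on small subsamples and take a vote. They include partition aggregation (Levine and Feizi, 2021), finite aggregation (Wang et al., 2022b) and bagging (Jia et al., 2021). If a base learner needs $n$ examples, then $N$ examples supply $N/n$ independent votes, and the majority survives $\Omega(N/n)$ changes.

**The Lethal Dose Conjecture.** Wang et al. (2022a) conjectured that this is optimal for every task and test point, when $n$ is the sample complexity of the most data-efficient learner. They verified the conjecture in several cases and related it to distribution discrimination. If true, it would reduce the design of defenses to the design of data-efficient learners.

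**Earlier evidence.** Gao et al. (2021), Hanneke et al. (2022) and Chornomaz et al. (2025) studied targeted poisoning of VC classes. For realizable data, the optimal error under a poisoned fraction $\eta$ is $\widetilde\Theta(\eta\cdot\mathrm{VCdim})$, which agrees with the conjecture. That rate concerns the worst distribution, so it does not determine the dose of a given task. Suya et al. (2023) argued that the conjecture overestimates *indiscriminate* attacks, which have a different goal. To our knowledge, the targeted question has remained open:

> *Does the clean sample complexity of a prediction determine how much poison it can survive? If not, what does, and which defense attains the limit?*

### 1.1 Our Contribution

We start from an argument of Diochnos, Mahloujifar and Mahmoody (2019) about evasion attacks. It has two steps. **(I)** Two close concepts force every learner to have a tiny error. **(II)** Concentration of measure lets an adversary inflate that error to a constant, at a cost governed by its *logarithm*. Read in the space of training sets, this suggests that the dose depends on the logarithm of the residual error probability. The sample size at which that probability first falls to $1/3$ need not matter. We prove this in both directions.

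**Result 1: the conjecture is false.** For halfspaces under the Gaussian distribution in $\mathbb R^d$, a test point of typical margin needs $n=\Theta(d)$ examples, yet a linear-time defense tolerates $\Theta(N/\sqrt d)$ poisons. For parities the conjecture fails by the largest possible factor, $\Theta(n)$. For parities, and for the XOR of two Gaussian halfspaces, voting certificates are polynomially suboptimal for *every* base learner and subsample size. These examples build on two classical phenomena: the gap between total variation and squared Hellinger distance, and error correction.

**Result 2: the dose is governed by confidence.** Let $e^{-\ell(m)}$ be the best error probability with $m$ clean examples. Up to multiplicative and additive constants, every task satisfies
$$\min\{N,\ell(N/4)\}\ \lesssim\ \mathsf{Dose}(N)\ \lesssim\ \sqrt{N\ell(N)}.$$
The upper bound is the concentration attack of Mahloujifar et al. (2019). We prove the lower bound, and show that even the entire clean learning curve cannot narrow this range in general.

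For the reliable learners of Balcan et al. (2022), we close the gap for every class, target, distribution and test point. The tool is a concentration inequality for deletions in which the cost is linear in $\ell$. Its proof follows the induction method of Talagrand (1995).

**Result 3: optimal aggregation.** A vote over subsamples of size $m$ never certifies a poisoned fraction above $(\ln2)/m$, however accurate the base learner is. We find the exact optimal fraction, using an overlap argument in the spirit of resilience (Steinhardt et al., 2018). We also give a simple defense that is optimal, up to a constant factor, for each budget of calls.

The closest precursor is due to Kearns and Li (1993). They gain a logarithmic factor against malicious noise by rerunning a learner and validating its hypotheses. A prediction at a single point cannot be validated in this way, so we test for unanimity instead. Cherapanamjeri and Lee (2025) showed that robust estimators have high confidence, and gave evidence against a black-box converse. Our defense is such a converse, with an exponential number of calls that we show to be necessary.

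## 2 Defining the Lethal Dose

**Notation.** Fix a test point $x_0$. A *task* is a set of pairs $(P,y)$, where $P$ is a distribution over a space $\mathcal Z$ of examples and $y$ is the correct label of $x_0$. A concept class with a distribution over instances gives a *noiseless* task, with one pair per concept. A *learner* is a possibly randomized map from samples to labels. We write $\mathsf d$ for Hamming distance on $\mathcal Z^N$.

Throughout, $C$ is a large universal constant, and asymptotic notation hides only universal constants. All sets and maps are assumed measurable.

**Definition 2.1 (Clean learning).** Let
$$\delta(m)=\inf_L\sup_{(P,y)}\Pr_{S\sim P^m}[L(S)\ne y].$$
The *confidence* is $\ell(m)=\ln(1/\delta(m))$. The *sample complexity* $n$ is the least $m$ with $\delta(m)\le1/3$.

**Definition 2.2 (Lethal dose).** The *$k$-poisoned error* of $L$ on $(P,y)$ is
$$\mathbb E_{S\sim P^N}\ \sup_{S':\,\mathsf d(S,S')\le k}\ \Pr_L[L(S')\neq y].$$
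The learner *tolerates* $k$ if this is at most $1/3$ on every pair in the task. $\mathsf{Dose}(N)$ is the largest integer $k\le N$ that some learner tolerates, or $-1$ if there is none.

In this notation the conjecture asserts that $\mathsf{Dose}(N)=O(N/n)$. Wang et al. exclude hard-coded answers by restricting to "plausible" learners, whereas we require success on a family of distributions. Section 4 shows that the refutation holds under either convention.

**Voting defenses.** For binary labels, a voting defense fixes $B$ tuples of $m$ distinct indices from $[N]$, using every index equally often. It runs a deterministic base learner on each tuple. It *certifies* $k$ if, for every set $K$ of $k$ indices, at least $B/2$ tuples both avoid $K$ and vote correctly. This covers partition and finite aggregation with equal cells, and bagging without replacement.

**Black-box defenses.** An $(m,\delta)$-*black-box defense* has oracle access to a map $A$ from $\mathcal Z^m$ to labels. It may call $A$ adaptively on arbitrary inputs. It tolerates $k$ if its $k$-poisoned error is at most $1/3$ for all $(P,y,A)$ with $\Pr_{S\sim P^m}[A(S)\ne y]\le\delta$.

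**Definition 2.3 (Reliable prediction).** Fix a class $\mathcal C$, a target $c\in\mathcal C$ and a distribution over instances. A *rival* is a concept $c'\in\mathcal C$ with $c'(x_0)\ne c(x_0)$, and we assume one exists. A sample is *ambiguous* if some rival is consistent with it. Let
$$\ell_0(m)=-\log_2\Pr[m\text{ clean examples are ambiguous}].$$
A deterministic learner is *$k$-reliable* if, on every input within distance $k$ of a sample labeled by any $c'\in\mathcal C$, it outputs $c'(x_0)$ or abstains. $\mathsf{Dose}_0(N)$ is the largest $k$ for which some $k$-reliable learner, with probability at least $2/3$ over the clean sample $S$, answers on all inputs within distance $k$ of $S$. It is $-1$ if there is no such $k$.

## 3 Tight Bounds for Prediction under Poisoning Attacks

We first collect four standard facts. The second is the close-concepts argument, which in robust statistics goes back to Donoho and Liu (1988). The third is the variance drop lemma (see Madiman and Barron, 2007).

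**Lemma 3.1.**

1. For $\mathcal E\subseteq\mathcal Z^N$ and $S\sim P^N$, we have $\Pr[S\in\mathcal E]\cdot\Pr[\mathsf d(S,\mathcal E)\ge k]\le e^{-k^2/N}$.
2. Suppose a task contains two distributions with different answers at total variation distance at most $\alpha$. Then every tolerated $k$ satisfies $2k+1\le\min\{3\alpha N,\ \alpha N+\sqrt{3\alpha N}\}$.
3. Suppose $f_1,\dots,f_B$ take values in $[0,1]$, each reads $m$ of $N$ independent variables, and all variables are read equally often. Then their average has variance at most $m/(4N)$.
4. A uniform $m$-subset of a $2m$-set avoids $j\le m$ given elements with probability at least $4^{-j}$.

*Proof.* (1) Let $\mu=\mathbb E\,\mathsf d(S,\mathcal E)$. McDiarmid's inequality bounds the two factors by $e^{-2\mu^2/N}$ and $e^{-2(k-\mu)_+^2/N}$, and $\mu^2+(k-\mu)_+^2\ge k^2/2$.

(2) Couple the two samples coordinatewise so that their distance $H$ has mean and variance at most $\alpha N$. If $H\le2k$, some sample is within distance $k$ of both. The two poisoned errors therefore sum to at least $\Pr[H\le2k]$, so $\Pr[H\ge2k+1]\ge1/3$. Apply Markov's and Chebyshev's inequalities.

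(3) Take Hoeffding's orthogonal decomposition $f_b=\sum_Jf_{b,J}$. For each $J\neq\emptyset$, at most $r=Bm/N$ of the $f_{b,J}$ are nonzero. By Cauchy–Schwarz, $\operatorname{Var}\sum_bf_b\le r\sum_b\operatorname{Var}f_b\le rB/4$.

(4) The probability is $\prod_{i=0}^{j-1}\frac{m-i}{2m-i}$. The factors decrease, and the product of all $m$ of them is $1/\binom{2m}m\ge4^{-m}$. ∎

A family $\mathcal A$ of finite multisets is *hereditary* if it is closed under deleting elements. Let $h_{\mathcal A}(S)$ be the least number of deletions that puts $S$ in $\mathcal A$. Write $S_m$ for $m$ independent draws from $P$. The next lemma removes the square root from the concentration bound, at the price of doubling the sample.

**Lemma 3.2 (Concentration under deletions).** Every nonempty hereditary family satisfies
$$\mathbb E\big[2^{h_{\mathcal A}(S_N)}\big]\cdot\Pr[S_{2N}\in\mathcal A]\le1.$$

**Examples.** We use four noiseless tasks. In the first two, $d^{-1/2}\le\gamma\le1/2$. The value $\gamma=d^{-1/2}$ is the order of the normalized margin of a Gaussian test point.

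- *Halfspaces.* Instances are drawn from $\mathcal N(0,I_d)$, and $x_0=e_1$. The concepts are $\operatorname{sign}\langle w,\cdot\rangle$ with $|w_1|\ge\gamma\|w\|>0$.
- *XOR of halfspaces.* Instances are $(u,v)\sim\mathcal N(0,I_{2d})$, and $x_0=(e_1,e_1)$. The concepts are $c(u)c'(v)$, with $c,c'$ as above.
- *Parities.* Instances are uniform on $\mathbb F_2^d$, the concepts are the linear functions, and $x_0\ne0$.
- *Two $\alpha$-close concepts.* For a sign $s$, the examples $(3,s)$, $(4,+1)$ and $(5,-1)$ have probabilities $\alpha$, $\frac{1-\alpha}2$ and $\frac{1-\alpha}2$. The answer is $s$. Let $A_{\rm two}$ output the label of instance $3$ if it appears, and the first label otherwise. Its error is $(1-\alpha)^m/2$.

We can now state the main theorem.

**Theorem 3.3 (The lethal dose).**

1. **Failure of the conjecture.**

   (a) For halfspaces, $n=\Theta(\gamma^{-2})$. For $N\ge C\gamma^{-2}$, we have $\mathsf{Dose}(N)=\Theta(\gamma N)=\Theta(N/\sqrt n)$.

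   (b) For parities, $d-1\le n\le d+2$, and $\mathsf{Dose}(N)=\Theta(N)$ for $N\ge Cd$. Every voting defense, on some target, certifies at most $N/d+3\sqrt N$ with probability at least $3/4$.

   (c) For the XOR of halfspaces, $\mathsf{Dose}(N)=\Theta(\gamma N)$ for $N\ge C(d/\gamma)\ln(1/\gamma)$. In the same sense, voting certifies at most $19\gamma^2N+3\sqrt N$.

2. **The confidence law.**

   (a) For every task and every $1\le m\le N/4$ with $\ell(m)\ge10$,
   $$\left\lfloor\frac N{64m}\min\{m,\lfloor\ell(m)/10\rfloor\}\right\rfloor\le\mathsf{Dose}(N)\le\sqrt{N(\ell(N)+\ln3)}.$$
   The upper bound holds for all $N$.

   (b) For each $0<\gamma\le1/2$ there are tasks $\mathcal T_\alpha$, for $\alpha\in[\gamma^2,\gamma]$, all with the same function $\delta(\cdot)$. For $N\ge C\gamma^{-2}$ they have $\ell(N)=\Theta(\gamma^2N)$ and $\mathsf{Dose}(N)=\Theta(\alpha N)$.

   (c) For every class, target, distribution and test point, and every even $N$,
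   $$\left\lfloor\tfrac14\min\{N,\ell_0(N/2)-2\}\right\rfloor\le\mathsf{Dose}_0(N)\le\tfrac12\min\{N,\ell_0(2N)\}.$$

3. **Optimal aggregation.**

   (a) Let $0<\delta<1/2$ and $\eta^*=\frac12\big(1-(2\delta)^{1/m}\big)$. For all sufficiently large $N$, some $(m,\delta)$-black-box defense tolerates $\lfloor\eta N\rfloor$ if $\eta<\eta^*$, and none does if $\eta>\eta^*$.

   (b) Let $q\ge55$, $0<\delta\le e^{-9}$ and $N\ge4m$. Up to rounding down, the best tolerance of an $(m,\delta)$-black-box defense with $q$ calls is
   $$\Theta\Big(\frac Nm\min\{\ln q,\ln(1/\delta),m\}\Big).$$

Several of the positive results come from a single defense.

**The unanimity defense.** The defense has a base learner $A$ and an integer parameter $t$. It repeats the following steps at most $4^t$ times.

1. Draw a uniform *pool* of $2m$ distinct indices.
2. Run $12^t$ independent *tests*. Each applies $A$ to a uniform ordered $m$-tuple of distinct indices from the pool.
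3. If all tests return the same label, output it and stop.

If no pool is unanimous, the defense outputs an arbitrary label.

**Lemma 3.4 (Confidence gives robustness).** Let $1\le t\le m\le N/4$. Suppose a possibly randomized $A$ satisfies $\Pr_{S\sim P^m}[A(S)\ne y]\le e^{-9t}$. For every $k\le tN/(64m)$, the unanimity defense has $k$-poisoned error at most $3^{-t}$. It makes at most $48^t$ calls.

**Lemma 3.5 (Limits of voting).** Suppose a binary task has $\delta(m)\ge(1-am)/2$ for all $m\ge1$. Then every voting defense, on some $(P,y)$, certifies at most $aN+3\sqrt N$ with probability at least $3/4$.

We prove the three remaining lemmas first, and then the theorem.

*Proof of Lemma 3.2.* We use induction on $N$. The case $N=0$ is trivial. For the step, let $\mathcal A_z=\{S:S\cup\{z\}\in\mathcal A\}$, which is a hereditary subfamily of $\mathcal A$. Put
$$G=\Pr[S_{2N-2}\in\mathcal A],\qquad g(z)=\Pr[S_{2N-2}\in\mathcal A_z]\le G.$$
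If $G=0$, the product in the lemma is zero. Otherwise let $\phi=\max\{g,G/2\}$, which takes values in $[G/2,G]$. Let $U,V,W\sim P$ be independent.

The last example can be deleted or kept, so
$$h_{\mathcal A}(S\cup\{z\})\le\min\{1+h_{\mathcal A}(S),\ h_{\mathcal A_z}(S)\}.$$
Apply the induction hypothesis to both options, using only the first when $g(z)=0$. This gives
$$\mathbb E\,2^{h_{\mathcal A}(S_N)}\le\mathbb E\min\{2/G,\,1/g(W)\}=\mathbb E[1/\phi(W)].$$
By heredity, $\Pr[S_{2N}\in\mathcal A]\le\mathbb E\min\{g(U),g(V)\}$. The product is therefore at most
$$\mathbb E\,\frac{\min\{\phi(U),\phi(V)\}}{\phi(W)}.$$
Sort the three values of $\phi$ as $a\le b\le c$, and average over which one is the denominator. With $x=b/a\in[1,2]$, the average is
$$\tfrac13\Big(\frac ba+\frac ab+\frac ac\Big)\le\tfrac13\Big(x+\frac2x\Big)\le1.\qquad∎$$

*Proof of Lemma 3.4.* We repeatedly use $a^t+b^t\le(a+b)^t$ for $a,b\ge0$.

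Let $\varepsilon(S)$ be the probability that $A$ errs on a uniform ordered $m$-tuple of distinct positions of the clean sample $S$. Its mean is at most $e^{-9t}$. By Markov's inequality, $\varepsilon(S)\le240^{-t}$ except with probability $33^{-t}$. Fix such an $S$, and any $S'$ that differs from it on a set $K$ of at most $k$ positions.

Call a test *faulty* if it would err on $S$, with the same indices and coins. A pool has a faulty test with probability at most $12^t\cdot240^{-t}=20^{-t}$. We single out two kinds of pools.

- A pool is *good* if it avoids $K$ and has no faulty test. A good pool is unanimous for $y$.
- A pool is *bad* if it has a faulty test or all its tests meet $K$. Any other pool has a test that returns $y$, so it cannot be unanimous for a wrong label.

Since $2m\le N/2$ and $k\le N/64$, a pool avoids $K$ with probability at least
$$(1-2k/N)^{2m}\ge e^{-8km/N}\ge e^{-t/8}\ge(7/8)^t.$$
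Hence $\Pr[\text{good}]\ge(7/8)^t-20^{-t}\ge(4/5)^t$.

A pool contains $t$ or more indices of $K$ with probability at most
$$\binom kt(2m/N)^t\le(e/32)^t\le11^{-t}.$$
If it contains fewer, each test avoids $K$ with probability at least $4^{-t}$, by Lemma 3.1(4). All tests then meet $K$ with probability at most $\exp(-3^t)\le20^{-t}$. Hence $\Pr[\text{bad}]\le11^{-t}+2\cdot20^{-t}\le5^{-t}$.

The defense fails only if a bad pool precedes the first good one, or no pool is good. These events have probability at most $5^{-t}/(4/5)^t=4^{-t}$ and $\exp(-(16/5)^t)\le24^{-t}$. The total error is at most $33^{-t}+4^{-t}+24^{-t}\le3^{-t}$. ∎

*Proof of Lemma 3.5.* Let $R$ be the fraction of correct votes. Running a uniformly chosen base learner is itself a learner on $m$ examples. So on some $(P,y)$,
$$\mathbb ER\le(1+am)/2+\tfrac12\sqrt{m/N}.$$
By Lemma 3.1(3) and Chebyshev's inequality, $2R-1\le am+3\sqrt{m/N}$ with probability at least $3/4$.

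A uniform set of $k$ indices misses a given tuple with probability at most $e^{-km/N}$. Certifying $k$ thus requires $Re^{-km/N}\ge1/2$. On the event above,
$$k\le\frac Nm\ln(2R)\le\frac Nm(2R-1)\le aN+3\sqrt N.\qquad∎$$

*Proof of Theorem 3.3.* We begin with Part 2, because Part 1 uses it.

**Proving Part 2a.** For the lower bound, let $t=\min\{m,\lfloor\ell(m)/10\rfloor\}$. Some learner has error at most $e^{-9t}$ throughout the task, and Lemma 3.4 applies to it.

For the upper bound, suppose $L$ tolerates $k$. Let $\bar L(S)$ be the label that $L(S)$ outputs with probability above $1/2$, or a fixed label if there is none. Fix $(P,y)$ and let $\mathcal E=\{S:\bar L(S)\ne y\}$. On $\mathcal E$ the learner $L$ errs with probability at least $1/2$, so $\Pr[\mathsf d(S,\mathcal E)\le k]\le2/3$. Lemma 3.1(1) gives $P^N(\mathcal E)\le3e^{-k^2/N}$. This holds for every pair, so $\ell(N)\ge k^2/N-\ln3$.

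**Proving Part 2b.** Define a *coin task* indexed by signs $s_1,s_2$. The instance $x$ is uniform on $\{1,2\}$, its $\pm1$ label has mean $\gamma s_x$, and the answer is $s_1s_2$. Let $\mathcal T_\alpha$ be the union of this task and the task of two $\alpha$-close concepts.

We need the following *product rule*. Suppose a uniform sign $s$ is observed through $O$, and the two conditional laws of $O$ have total variation distance $\tau$. Then $\mathbb E\,|\mathbb E[s\mid O]|=\tau$, and the best guess of $s$ errs with probability $(1-\tau)/2$. For two independent copies the conditional means multiply, so the best guess of $s_1s_2$ errs with probability $(1-\tau^2)/2$.

Giving the learner $m$ flips of each coin can only help it. The Hellinger affinity between $m$ flips of mean $\gamma$ and $m$ flips of mean $-\gamma$ is $(1-\gamma^2)^{m/2}$, so $\tau^2\le1-(1-\gamma^2)^m$. Therefore
$$\delta_{\rm coin}(m)\ge\tfrac12(1-\gamma^2)^m\ge\tfrac12(1-\alpha)^m.$$
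The right side is the error of $A_{\rm two}$. One example reveals which subtask is in play, so $\mathcal T_\alpha$ has learning curve exactly $\delta_{\rm coin}$ for every $\alpha$.

For the defense, identify the subtask from the majority of the instances. Let $V_j$ be the sum of the labels at instance $j$, and output $\operatorname{sign}(V_1V_2)$ or $\operatorname{sign}V_3$ accordingly.

- In the coin task, Hoeffding's inequality gives $s_jV_j>\gamma N/4$ for both $j$, except with probability $2e^{-\gamma^2N/32}$.
- In the other task, Chebyshev's inequality gives $sV_3>\alpha N/2$, except with probability $4/(\alpha N)$.

A poison changes each $V_j$ by at most $2$, so the defense tolerates $\lfloor\alpha N/8\rfloor$. Lemma 3.1(2) gives $\mathsf{Dose}(N)\le3\alpha N/2$. Finally, the bounds $\frac12(1-\gamma^2)^N\le\delta_{\rm coin}(N)\le2e^{-\gamma^2N/32}$ give $\ell(N)=\Theta(\gamma^2N)$.

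**Proving Part 2c.** The ambiguous samples form a nonempty hereditary family. Its deletion distance $h(S)$ is the least number of mistakes of a rival on $S$.

As in Balcan et al. (2022), consider the learner that answers when all concepts with at most $k$ mistakes agree at $x_0$. It is $k$-reliable, and if $h(S)>2k$ it answers on every input within distance $k$ of $S$.

Conversely, suppose $h(S)\le2k$. Relabel $\min\{k,h(S)\}$ of the best rival's mistakes in its favor. The result is within distance $k$ of $S$ and of a sample labeled by that rival, so every $k$-reliable learner abstains on it. Thus $\mathsf{Dose}_0(N)$ is the largest $k$ with $\Pr[h(S_N)>2k]\ge2/3$.

For any such $k$ we have $2k<N$, and Lemma 3.2 gives $\frac23\cdot2^{2k+1}\le2^{\ell_0(2N)}$. This proves the upper bound.

Now let $0\le k\le\frac14\min\{N,\ell_0(N/2)-2\}$. If $h(S_N)\le2k$, then by Lemma 3.1(4) a random half of $S_N$ is ambiguous with probability at least $4^{-2k}$. A random half is distributed as $S_{N/2}$. Hence $\Pr[h(S_N)\le2k]\le2^{4k-\ell_0(N/2)}\le1/4$, which proves the lower bound.

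**Proving Part 1a.** Draw $w=(3s\gamma,g)$, where $s$ is a uniform sign and $g\sim\mathcal N(0,I_{d-1}/(d-1))$. This concept belongs to the task whenever $\|g\|^2\le6$. By Chebyshev's inequality and $d\ge4$, that fails with probability at most $2/(25(d-1))\le\gamma^2/9$.

Give the learner the real values $\langle w,x_i\rangle$ for $i\le m$. Let $\tau$ be the total variation distance between its observations for $s=1$ and $s=-1$. We claim that
$$\tau^2\le18\gamma^2m.\tag{1}$$
We may assume $m\ge1$ and $18\gamma^2m\le1$, so that $d\ge18m$.

Write the data matrix as $(a\mid X)$, with first column $a$. Given this matrix, the values have law $\mathcal N(3s\gamma a,\ XX^\top/(d-1))$. The inverse Wishart mean is $\mathbb E(XX^\top)^{-1}=I_m/(d-m-2)$. So the Kullback–Leibler divergence between the two observations is
$$18\gamma^2(d-1)\,\mathbb E\big[a^\top(XX^\top)^{-1}a\big]=\frac{18\gamma^2m(d-1)}{d-m-2}\le36\gamma^2m.$$
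Pinsker's inequality gives (1). Since $\delta(m)\ge(1-\tau)/2-\gamma^2/9$, we obtain $n\ge1/(250\gamma^2)$.

For the defense, output the sign of $V=\sum_iy_i\operatorname{sign}(x_{i,1})$. For any target, with $s=\operatorname{sign}w_1$,
$$\mathbb E[sV]=\frac{2N}\pi\arcsin\frac{|w_1|}{\|w\|}\ge0.6\gamma N,\qquad\operatorname{Var}V\le N.$$
If $N\ge34/\gamma^2$, then $sV>0.3\gamma N$ with probability at least $2/3$. A poison changes $V$ by at most $2$. So $n=O(\gamma^{-2})$ and $\mathsf{Dose}(N)\ge\lfloor\gamma N/7\rfloor$.

The two targets $(\pm\gamma,\sqrt{1-\gamma^2},0,\dots,0)$ disagree with probability $\frac2\pi\arcsin\gamma\le\gamma$. Lemma 3.1(2) gives $\mathsf{Dose}(N)\le3\gamma N/2$.

**Proving Part 1b.** For a uniform target, the label of $x_0$ is uniform given the sample, unless $x_0$ lies in the span of the instances. That event has probability at most $2^{m-d}$. On the other hand, some wrong parity is consistent with the sample with probability at most $2^{d-m}$. Thus
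$$\tfrac12(1-2^{m-d})\le\delta(m)\le2^{d-m},$$
which gives $d-1\le n\le d+2$. Part 2a with $m=\lfloor N/4\rfloor$ gives $\mathsf{Dose}(N)=\Omega(N)$. Since $2^{m-d}\le m/d$ for $1\le m\le d$, Lemma 3.5 applies with $a=1/d$.

**Proving Part 1c.** Draw the two halfspaces independently as in Part 1a, and reveal the real values of both. The product rule and (1) give
$$\delta(m)\ge\tfrac12(1-18\gamma^2m)-2\gamma^2/9\ge\tfrac12(1-19\gamma^2m).$$
Lemma 3.5 now bounds the voting certificate.

Let $\beta=2\gamma/\pi$. Two halfspaces of the class that differ at $e_1$ disagree with probability at least $\beta$. Take two XOR concepts with different answers, and suppose without loss of generality that their first factors differ at $e_1$ and their second factors agree there. The first factors then disagree with probability $p\ge\beta$. Negating one second factor shows that the second factors agree with probability $p'\ge\beta$. The products disagree with probability $pp'+(1-p)(1-p')$. This bilinear function is at least $\beta$ at the corners of $[\beta,1]^2$, and hence everywhere on it.

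So every concept with error below $\beta$ has the correct answer. By Blumer et al. (1989), for $m\ge8/\beta$ some consistent concept has error at least $\beta$ with probability at most $2\Pi(2m)2^{-\beta m/2}$, where $\Pi$ is the growth function. Here $\Pi(2m)\le(2em/d)^{2d}$ for $m\ge d$. At $m=\lfloor N/4\rfloor$ this gives $\ell(m)=\Omega(\gamma m)$, and Part 2a yields $\mathsf{Dose}(N)=\Omega(\gamma N)$. For the upper bound, use the close pair of Part 1a in one factor.

**Proving Part 3a.** Let $\eta<\eta^*$ and $k=\lfloor\eta N\rfloor$. Choose $\delta'>\delta$ with $(1-2\eta)^m>2\delta'$. Write $(N)_m$ for the number of ordered $m$-tuples of distinct indices.

Call a label *supported* if there is a set $U$ of at least $N-k$ indices such that $A$ returns a different label on at most $\delta'(N)_m$ of the tuples inside $U$. The defense outputs a supported label if there is one.

If two labels were supported, their sets would share at least $N-2k$ indices. Every tuple in the intersection counts against one of the two labels, so $(N-2k)_m\le2\delta'(N)_m$. This is false for large $N$.

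The correct label is supported by the unpoisoned indices whenever $\varepsilon(S)\le\delta'$, with $\varepsilon$ as in the proof of Lemma 3.4. By Lemma 3.1(3), this fails with probability at most $m/(4N(\delta'-\delta)^2)$, which tends to zero.

For the converse, take two $\alpha$-close concepts with $\alpha=2\eta^*$. The same oracle $A_{\rm two}$ has error $\delta$ on both. Lemma 3.1(2) gives $k\le\eta^*N+O(\sqrt N)$.

**Proving Part 3b.** For the lower bound, apply Lemma 3.4 with $t=\lfloor\min\{\frac14\ln q,\frac19\ln\frac1\delta,m\}\rfloor\ge1$.

For the upper bound, $k\le N$ is trivial. The two concepts from Part 3a give $k\le3\eta^*N\le\frac{3N}{2m}\ln\frac1\delta$. It remains to bound $k$ in terms of $q$.

Let $\rho=(k+1)/(12N)\le1/6$, and let $\mathcal Z=[M]$, where $M\ge m^2/\delta$ is a multiple of $12N$. Draw a uniform set $W\subset\mathcal Z$ of size $\rho M$ and a uniform sign $y$. Let $P$ be uniform on $\mathcal Z\setminus W$. Let $A$ return $y$ on tuples of distinct points outside $W$, and $+1$ on all other tuples. Its clean error is at most $m^2/M\le\delta$.

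Replace each example independently, with probability $\rho$, by a uniform element of $W$. By Markov's inequality, this exceeds the budget $k$ with probability at most $1/12$. The resulting sample is uniform on $\mathcal Z^N$ and independent of $(W,y)$.

Run the defense on this sample with the constant oracle $+1$. Its calls and its output are independent of $(W,y)$, so it errs with probability at least $1/2$. The run with $A$ is identical unless some call consists of $m$ distinct points outside $W$. That has probability at most $qe^{-\rho m}$. Tolerating $k$ therefore requires
$$\tfrac12-qe^{-\rho m}-\tfrac1{12}\le\tfrac13,$$
that is, $k+1\le\frac{12N}m\ln(12q)$. ∎

## 4 Extensions

**Attackers who see the defense's coins.** Voting defenses need no secret randomness, and neither does the unanimity defense if we allow more calls.

**Claim 4.1.** In the setting of Lemma 3.4, draw $B=2\cdot3^t(N+2t)$ pools and output the most common label among the unanimous ones. With probability at least $1-3^{-t}$ over $S$ and the coins, the output is correct for all $S'$ within distance $k$ simultaneously.

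*Proof.* Fix $S$ with $\varepsilon(S)\le240^{-t}$. Whether a pool is good or bad depends on the attack only through the set $K$. For fixed $K$, the variables $\mathbf 1[\text{good}]-\mathbf 1[\text{bad}]$ are independent across pools, with mean at least $(4/5)^t-5^{-t}\ge(3/5)^t$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-B(3/5)^{2t}/2)\le e^{-N-2t}$. A positive sum makes the output correct. A union bound over at most $2^N$ sets $K$ gives total failure probability at most $e^{-2t}+33^{-t}\le3^{-t}$. ∎

**Estimation in metric spaces.** Suppose $A$ returns a point within a known distance $r$ of a parameter $\theta$, except with probability $e^{-9t}$. Call a pool unanimous if its outputs have diameter at most $2r$, and return any of them. A good pool is unanimous. A unanimous pool that is not bad has all its outputs within $3r$ of $\theta$. Lemma 3.4 therefore holds, with the same proof, for accuracy $3r$.

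**Other forms of the conjecture.** The refutation does not depend on the conventions of Section 2.

- *Insertions and deletions.* After $k$ such changes, pad or truncate the data to size $N$ and shuffle it. The result is within distance $k$ of a shuffled clean sample, so the defenses still apply.
- *Budgets in expectation.* An attack with expected budget $k/12$ exceeds $k$ with probability at most $1/12$. A learner that tolerates $k$ keeps accuracy at least $7/12$, which is above chance.
- *One distribution and plausible learners.* Fix one target parity. Call a learner plausible if adding a linear function to all labels adds its value at $x_0$ to the prediction. Such a learner has the same error on all targets, so it needs $d-1$ examples. The unanimity defense is plausible when $A$ predicts with a uniform consistent parity and all default outputs are uniform.

**Bounded VC dimension.** For noiseless binary tasks of VC dimension $d$, the conjecture fails by a factor of at most $O(d)$. Let $\alpha$ be the infimum of the disagreement probabilities between concepts with different answers. Lemma 3.1(2) gives $\mathsf{Dose}(N)\le3\alpha N/2$, so we may assume $\alpha>0$. By Hanneke (2016), $O(d/\alpha)$ examples yield a hypothesis of error at most $\alpha/3$ with probability $2/3$. Any concept within $\alpha/3$ of that hypothesis has the correct answer. Hence $n=O(d/\alpha)$ and $\mathsf{Dose}(N)=O(dN/n)$. Parities attain this bound.

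## 5 Conclusion and Open Questions

The Lethal Dose Conjecture describes the most fragile tasks, such as two close concepts, but it fails in general. The dose is controlled by how unlikely a clean learner is to fail. For reliable prediction this gives matching bounds, up to constant factors in the dose and the sample size. For unrestricted prediction it gives a range that the clean learning curve cannot narrow. Voting certificates discard this confidence, and the unanimity defense recovers it.

**Open questions.** We have not determined the leading constant in Part 3b. The defense in Part 3a searches over subsets, and we do not know whether its threshold can be approached in time polynomial in $N$ and $1/\delta$. It also remains to be measured whether practical base learners are confident enough for unanimity tests to improve on voting.
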